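\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{condition}{Condition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\heps}{\widehat{\varepsilon}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\tz}{\widetilde{z}}
\newcommand{\tM}{\widetilde{M}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Var}{\operatorname{Var}}
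\newcommand{\err}{\operatorname{err}}
\newcommand{\berr}{\overline{\operatorname{err}}}
\newcommand{\CI}{\operatorname{CI}}
\newcommand{\op}{\mathrm{op}}

\title{Heteroskedasticity-robust inference after exact orthogonalization: how many identifiable signals can be removed?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hybrid orthogonalization (HOT) removes the identifiable features of a linear model by exact projection. Under heteroskedasticity, the projection also destroys information about the standard error. Existing remedies require either leverages below $1/2$, or leverages bounded away from one together with a bound on the signals. We determine how many features can be removed when their coefficients are unrestricted. The errors are independent, with comparable variances and bounded fourth moments, and $N$ of the $n$ dimensions survive the projection. Suppose first that all controls are removed, and that the target covariate is a linear function of them plus independent noise. If each error variance depends on the target only through its own observation, a regularized variance estimator gives asymptotically exact intervals as soon as $N\to\infty$, for \emph{every} matrix of controls. If the variances may depend on the whole design, then $N/\sqrt n\to\infty$ is sufficient for every matrix of controls, and for Gaussian designs it is necessary for valid intervals of oracle length. For a deterministic target, we find the minimax error of the variance estimate for each design, and we show that leverage $1/2$ is a true barrier. For well-conditioned Gaussian designs with $N\ge\log p$ and an independently chosen set of removed features, the thresholds carry over to HOT with weak signals of $L_1$-norm $o(1/\sqrt{\log p})$, with no sparsity of the precision matrix.
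\end{abstract}

\section{Introduction}

De-biasing gives confidence intervals for one coefficient of a linear model with $p\gg n$ covariates \citep{ZZ14,vdG14,JM14}. When the design covariance is unknown and unstructured, intervals of length $n^{-1/2}$ require the sparsity to be at most of order $\sqrt n/\log p$ \citep{CG17}. This requirement can be relaxed if the precision matrix is sparse \citep{JM18,BZ22}, or if most signals are strong \citep{Li20}. Li, Zheng, Zhou and Zhu \citep{HOT} asked how many identifiable signals valid inference can accommodate. Their HOT estimator projects out a pre-screened set of features exactly and treats the others by relaxed orthogonalization. It allows $o\{\max(n/\log p,n/s_0)\}$ identifiable signals, where $s_0$ is the row sparsity of the precision matrix.

Because HOT is linear in the response, its normal limit survives heteroskedastic noise \citep[Corollary 1]{HOT}. The limit then involves $n$ unknown variances, and \citep{HOT} gives no guarantee for any estimator of the standard error. This is where identifiable signals become costly. Each removed feature takes one dimension from the residuals, and the projection mixes the variances of different observations.

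The same problem arises for least squares with many controls. The usual robust standard errors \citep{White80,MW85} can be inconsistent when the number of controls is proportional to $n$ \citep{SW08,CJN18}. Two remedies are known. The first undoes the mixing by inverting the Hadamard square of the residual projection \citep{HRK69,Rao70}. Cattaneo, Jansson and Newey \citep{CJN18} proved its consistency when all leverages stay below $1/2$, which allows fewer than $n/2$ controls. Dobriban, Su and coauthors \citep{DS} showed that the inverse exists for generic designs once the residual dimension exceeds about $\sqrt{2n}$, but their rates are again for fewer than $n/2$ controls. The second remedy is the leave-one-out estimator of Kline, Saggio and S{\o}lvsten \citep{KSS20} and Jochmans \citep{Jochmans22}. It allows any leverages bounded away from one. However, its error grows with the coefficients of the controls, so the regression function has to be restricted, and strong signals are exactly the unfavorable case. Related work bounds the explanatory power of the controls \citep{LM21}, or studies point estimation with unknown variances \citep{CS26}.

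Is $1/2$ a real barrier when the coefficients are unrestricted? If it is not, where is the limit? We show that there are three answers. They depend on how closely the variances can be coordinated with the target covariate.

\subsection{Contributions and organization}

Let $N$ be $n$ minus the rank of the removed features. Throughout, the errors are independent given the design, with comparable variances and bounded fourth moments. In the first three results, all controls are removed.

\begin{enumerate}
\item Let the target be a linear function of the controls plus independent nondegenerate noise with bounded fourth moments. Let each error variance depend on the target only through its own observation, as it does for independent observations. We give a closed-form variance estimator that is consistent whenever $N\to\infty$ (Theorem~\ref{th:main}(a)). No condition is placed on the controls, their leverages or their coefficients. The condition $N\to\infty$ is needed even for homoskedastic Gaussian errors.

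\item For the same targets, let the variances depend on the whole design. Then $N/\sqrt n\to\infty$ suffices for every matrix of controls (Theorem~\ref{th:main}(b)). For Gaussian designs, the minimax relative error of the variance estimate is of order $\min(1,\sqrt n/N)$, so this threshold is sharp (Theorem~\ref{th:gauss}).

\item For an arbitrary fixed design, a convex program gives the minimax error up to constants. Valid intervals of oracle length exist if and only if its value tends to zero (Theorem~\ref{th:fixed}). The value equals one for a matched-pairs design whose leverages are $1/2\pm1/n$ (Proposition~\ref{pr:half}). Thus no method can improve the constant $1/2$ of \citep{CJN18} over all targets.

\item For well-conditioned Gaussian designs with $N\ge\log p$, the first two thresholds also hold for HOT, under the weak-signal condition of \citep{HOT} and with no sparsity of the precision matrix (Theorem~\ref{th:hot}). In particular, root-$n$ inference is feasible when any fixed fraction less than one of the $n$ dimensions is spent on identifiable signals.
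\end{enumerate}

The analysis of the Hadamard square in \citep{CJN18,DS} bounds its smallest eigenvalue, which is how $1/2$ enters. We use only the rank and the trace of a normalized version of this matrix. For every design, the rank is at most $n$ and the trace equals $N$.

Section~\ref{se:method} describes the estimator, Section~\ref{se:theory} states the results, and Section~\ref{se:disc} discusses their scope. The proofs are in Appendices~\ref{ap:main} and~\ref{ap:lemmas}.

\subsection{Notation}

We write $\|\cdot\|_q$ for the $L_q$-norm of a vector and $\odot$ for the entrywise product. For matrices, $\langle A,B\rangle=\tr(A^\top B)$, and $\|\cdot\|_F$ and $\|\cdot\|_\op$ are the Frobenius and spectral norms. The level $\alpha\in(0,1)$ is fixed, $\Phi$ is the standard normal distribution function, and $q_\alpha=\Phi^{-1}(1-\alpha/2)$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\alpha$ and on the constant $L$ introduced below.

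\section{Robust inference after hybrid orthogonalization}\label{se:method}

\subsection{Setup and motivation}

Consider the model $y=X\beta+\eps$ with $X=(x_1,\dots,x_p)\in\R^{n\times p}$. The target is $\theta=\beta_j$, and we write $x=x_j$. A set $\hS$ of features is fixed in advance. As in \citep{HOT}, it may be chosen independently of $(X,y)$, in which case we condition on it. Put
\[
W=X_{\hS\setminus\{j\}},\qquad U=\{1,\dots,p\}\setminus(\hS\cup\{j\}),\qquad N=n-\operatorname{rank}(W).
\]
Let $M$ be the projection onto the orthogonal complement of the columns of $W$. Its $i$th column is $m_i$, and $\nu_i=M_{ii}=\|m_i\|_2^2$. The leverage of observation $i$ is $1-\nu_i$, and $\sum_i\nu_i=N$.

Set $\psi_k=Mx_k$ and assume $\psi_j\ne0$. The HOT vector of \citep{HOT} is the lasso residual
\begin{equation}\label{eq:lasso}
\tz=\psi_j-\sum_{k\in U}\widehat b_k\psi_k,\qquad
\widehat b\in\arg\min_b\Big\{\frac12\Big\|\psi_j-\sum_{k\in U}b_k\psi_k\Big\|_2^2+\mu\sum_{k\in U}\|\psi_k\|_2|b_k|\Big\},
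\end{equation}
where $\mu>0$ corresponds to $\sqrt n\lambda_j$ in that paper. With $z=\tz/\|\tz\|_2$ and $\tau=1/z^\top x$, the estimator $\widehat\theta=\tau z^\top y$ satisfies
\begin{equation}\label{eq:dec}
(\widehat\theta-\theta)/\tau=z^\top\eps+z^\top f,\qquad f=MX_U\beta_U .
\end{equation}
If $U=\emptyset$, then $z=Mx/\|Mx\|_2$ and $\widehat\theta$ is the least squares estimator.

Let $\Omega=\diag(\sigma_1^2,\dots,\sigma_n^2)$ be the covariance of $\eps$ given $X$. To use \eqref{eq:dec} we need
\[
V=z^\top\Omega z .
\]
The conditional mean of $(M\eps)\odot(M\eps)$ is $(M\odot M)(\sigma_1^2,\dots,\sigma_n^2)^\top$. The matrix $M\odot M$ is strictly diagonally dominant if all leverages are below $1/2$, and otherwise it can be singular. However, $V$ is a single linear functional of the variances. We can estimate it without recovering them.

\subsection{A regularized variance estimator}

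An observation with $\nu_i=0$ has $m_i=0$ and affects neither $\widehat\theta$ nor the residuals. We omit such indices from the formulas of this section. Fix $\eta\in[0,1]$.

\emph{Step 1. Residuals.} Compute $\heps=M(y-x\widehat\theta)$.

\emph{Step 2. Regularized unmixing.} With $\Delta=\diag(\nu_i)$, compute
\begin{equation}\label{eq:vhat}
\hV_\eta=(z\odot z)^\top\big(M\odot M+\eta\Delta\big)^{+}(\heps\odot\heps),
\end{equation}
where $+$ denotes the Moore--Penrose inverse. For $\eta>0$ it is an ordinary inverse.

\emph{Step 3. Interval.} Report $\widehat\theta\pm q_\alpha\tau\max(\hV_\eta,0)^{1/2}$.

\smallskip
When $M\odot M$ is invertible, $\hV_0$ is the estimator analyzed in \citep{CJN18}. If one lets $\eta\to\infty$, then $\eta\hV_\eta$ tends to an estimator of HC2 type \citep{MW85}. The iterated bias corrections of \citep{CFC00} are another way of undoing the mixing partially. The weights $\Delta$ in \eqref{eq:vhat} are what make our bounds uniform over all $W$.

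\subsection{An equivalent form of the estimator}

Let $\cH$ be the space of symmetric matrices $B$ with $B=MBM$, and let $\cI$ be the identity operator on it. Define
\[
\cK(B)=\sum_i\nu_i^{-1}(m_i^\top Bm_i)\,m_im_i^\top,\qquad B\in\cH .
\]
For $\eta>0$, put $\cR_\eta=\cK(\cK+\eta\cI)^{-1}$. Let $\cR_0$ be the orthogonal projection onto $\operatorname{span}\{m_im_i^\top\}$, which is the range of $\cK$.

\begin{proposition}\label{pr:form}
The operator $\cK$ is self-adjoint and positive semidefinite, and
\[
\operatorname{rank}\cK\le n,\qquad \tr\cK=N,\qquad \cK(M)=M .
\]
Moreover, $\hV_\eta=\heps^\top A_\eta\heps$, where $A_\eta=\cR_\eta(zz^\top)$.
\end{proposition}

The filter $\cR_\eta$ retains the eigendirections of $\cK$ with eigenvalues above $\eta$. By the trace identity, there are at most $N/\eta$ of them. A random target has a component of order $1/N$ along a typical one, so the standard deviation of $\hV_\eta$ is at most of order $(N\eta)^{-1/2}$. The discarded directions cause a bias, which we show vanishes with $\eta$. This type of balance is familiar from the estimation of quadratic functionals \citep{BR88}.

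\section{Theoretical Properties}\label{se:theory}

All results use the following condition. The procedure is scale equivariant, so the common scale of the errors is immaterial.

\begin{condition}\label{co:noise}
Given $X$, the errors $\eps_i$ are independent with mean zero. For a constant $L>1$, they satisfy $1/L\le\sigma_i^2\le L$ and $\E(\eps_i^4\mid X)\le3L^2$.
\end{condition}

For $A\in\cH$ depending only on $X$, let $\CI_A=\widehat\theta\pm q_\alpha\tau\max(\heps^\top A\heps,0)^{1/2}$. We combine the variance error and the coverage error in
\[
\err(A)=\min\big\{1,\ \E\big(|\heps^\top A\heps-V|\mid X\big)\big\}+\big\{\Pp(\theta\in\CI_A\mid X)-(1-\alpha)\big\}^2 .
\]
It does not depend on $\theta$ or on the coefficients of $W$. Let $\berr(A)$ be its supremum, for the given $X$, over all error laws in Condition~\ref{co:noise}. If $\err(A)\to0$, then $\CI_A$ has asymptotically exact coverage, and its expected length is $\{1+o(1)\}2q_\alpha\tau\sqrt V$. We call $2q_\alpha\tau\sqrt V$ the oracle length.

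\subsection{Theoretical results for fixed design}

In this subsection $X$ is deterministic and $U=\emptyset$. Define
\begin{equation}\label{eq:omega}
\omega=\max\big\{z^\top Dz:\ D\text{ diagonal},\ \|D\|_\op\le1,\ \|MDM\|_F\le1\big\}\in(0,1].
\end{equation}
This is the largest change in $V$ that a bounded change of the variances can produce while remaining hard to detect from the residuals. Such moduli, and the duality in part (a) below, come from the theory of linear functionals of a mean \citep{Donoho94,AK18}.

\begin{theorem}\label{th:fixed}
Let $U=\emptyset$ and $Mx\neq0$.
\begin{enumerate}
\item[(a)] We have
\[
\omega=\min_{A\in\cH}\Big\{\sum_{i=1}^n|A_{ii}-z_i^2|+\|A\|_F\Big\},
\]
and every minimizer $A_*$ satisfies $\berr(A_*)\le C\omega$.
\item[(b)] Every estimator $\widetilde V$ satisfies $\sup\Pp(|\widetilde V-V|\ge c\omega)\ge3/8$. The supremum is over all $\beta$ and all Gaussian error laws in Condition~\ref{co:noise}.
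\item[(c)] For each $\omega_0>0$ there is $\kappa=\kappa(\omega_0,\alpha,L)>0$ with the following property. If $\omega\ge\omega_0$, no interval has both coverage at least $1-\alpha-\kappa$ throughout the class in (b), and expected length at most $(1+\kappa)2q_\alpha\tau$ for all $\beta$ when $\Omega=I$.
\end{enumerate}
\end{theorem}

Along any sequence of designs, three properties are therefore equivalent: $\omega\to0$; $V$ can be estimated uniformly consistently; and some uniformly valid interval has the oracle length when the errors happen to be homoskedastic. No separate Lindeberg condition is needed, and $\omega$ can be computed from the design.

\begin{proposition}\label{pr:half}
If all leverages are at most $h<1/2$, then
\[
\omega\le\|A_0\|_F\le\|z\|_4^2\,\{(1-h)(1-2h)\}^{-1/2}.
\]
For every even $n\ge4$, there is a design with $N=n/2$, a binary target, $\|z\|_4^2=\sqrt{2/n}$ and all leverages equal to $1/2\pm1/n$, for which $\omega=1$.
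\end{proposition}

The first part is the diagonal dominance argument of \citep{CJN18}. The design in the second part consists of matched pairs with means $\theta+a_i$ and $\theta'+a_i$, where $\sum_ia_i=0$. The target is the average mean in the first arm. Its standard error depends on the variance in that arm, whereas the residuals reveal only the sum of the variances in the two arms.

\subsection{Theoretical results for random design}

The obstruction in Proposition~\ref{pr:half} requires a target that is aligned with the controls in a particular way. Randomness in the target alone removes it.

\begin{condition}\label{co:target}
The matrix $W$ is deterministic or conditioned upon, and $x=W\pi+u$ for some vector $\pi$. The $u_i$ are independent, with $\E u_i=0$, $\E u_i^2\ge1/L$ and $\E u_i^4\le3L^2$.
\end{condition}

The $u_i$ may be heteroskedastic or discrete. One example is a binary treatment assigned independently, with a vector of probabilities that lies in the column span of $W$ and is bounded away from zero and one.

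We call the variances \emph{row-wise} if each $\sigma_i^2$ depends on $X$ only through $W$ and the $i$th row of $X$. The functions involved are arbitrary and may vary with $i$. This property holds whenever the $n$ observations are independent.

\begin{theorem}\label{th:main}
Let $U=\emptyset$, and let Conditions~\ref{co:noise} and~\ref{co:target} hold. The following bounds hold for all $n$, all $W$ with $N\ge1$, and all $\beta$ and $\pi$. (On the event $Mx=0$, set $\err=\berr=2$.)
\begin{enumerate}
\item[(a)] If the variances are row-wise, then for $0<\eta\le1$,
\[
\E\,\err(A_\eta)\le C\big\{\sqrt\eta+(N\eta)^{-1/2}\big\}.
\]
The choice $\eta=N^{-1/2}$ gives $\E\,\err(A_\eta)\le CN^{-1/4}$.
\item[(b)] For arbitrary variances and $0\le\eta\le1$,
\[
\E\,\berr(A_\eta)\le C\big(1+\sqrt{N\eta}\big)\frac{\sqrt n}{N}.
\]
\end{enumerate}
\end{theorem}

Part (a) gives asymptotically exact robust inference under the single requirement $N\to\infty$. The leverages may be arbitrarily close to one, $M\odot M$ may be singular, and the signals may be arbitrarily large. The requirement cannot be weakened. Indeed, $D=I/\sqrt N$ is feasible in \eqref{eq:omega}, and the proof of Theorem~\ref{th:fixed}(b) with this $D$ gives an error of order $N^{-1/2}$ for homoskedastic errors.

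Part (b) with $\eta=0$ shows that the estimator of \citep{CJN18}, computed with a pseudo-inverse, needs no leverage condition under Condition~\ref{co:target} once $N/\sqrt n\to\infty$. The theory in \citep{CJN18,Jochmans22} allows $\E(x\mid W)$ to lie outside the span of $W$, while Condition~\ref{co:target} does not. Some restriction of this kind is unavoidable. If standard Gaussian noise is added to the target in Proposition~\ref{pr:half}, the proof of that proposition still gives $\omega\ge1/2-o_\Pp(1)$.

The next result shows that the rate $\sqrt n/N$ is optimal.

\begin{theorem}\label{th:gauss}
Let the rows of $(x,W)$ be independent centered Gaussian vectors with a common positive definite covariance. Let $W$ have fewer than $n$ columns, and define $\omega$ by \eqref{eq:omega} with $z=Mx/\|Mx\|_2$. For each $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for all large $n$, with probability at least $1-\delta$,
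\[
c_\delta\min(1,\sqrt n/N)\le\omega\le C_\delta\min(1,\sqrt n/N).
\]
\end{theorem}

We now bring back the weak signals.

\begin{condition}\label{co:design}
The rows of $X$ are independent $N(0,\Sigma)$ vectors, and the eigenvalues of $\Sigma$ lie in $[1/L,L]$. We write $\phi_{jj}=(\Sigma^{-1})_{jj}$.
\end{condition}

\begin{condition}\label{co:weak}
As $n\to\infty$, we have $p\ge n$, $N\ge\log p$ and $\|\beta_U\|_1=o(1/\sqrt{\log p})$. The penalty in \eqref{eq:lasso} is deterministic and satisfies $(3\log p/\phi_{jj})^{1/2}\le\mu=O(\sqrt{\log p})$.
\end{condition}

Condition~\ref{co:design} and the bound on $\|\beta_U\|_1$ are assumed in \citep{HOT}. We do not use the sparsity of $\Sigma^{-1}$ that is also assumed there. The choice $\mu=\sqrt{3L\log p}$ is always admissible.

\begin{theorem}\label{th:hot}
Under Conditions~\ref{co:noise}, \ref{co:design} and~\ref{co:weak}, $\tau\le\{1+o_\Pp(1)\}(\phi_{jj}/N)^{1/2}$. Moreover:
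\begin{enumerate}
\item[(a)] If $N/\sqrt n\to\infty$ and $\eta=o(N/n)$, then $\berr(A_\eta)\to0$ in probability.
\item[(b)] Suppose that the variances are row-wise. Take $A=A_0$ if $N>n^{2/3}$, and $A=M/N$ otherwise. Then $\err(A)\to0$ in probability.
\end{enumerate}
\end{theorem}

If $|\hS|\le(1-\gamma)n$ for a fixed $\gamma>0$, the intervals have length of order $n^{-1/2}$. If $|\hS|=o(n)$ and the errors are homoskedastic, they are asymptotically no longer than those of \citep{HOT}.

The threshold in part (a) is sharp. Take $\Sigma=I$, $\beta_U=0$ and $N=O(\sqrt n)$, so that $1/\|Mx\|_2=\{1+o_\Pp(1)\}(\phi_{jj}/N)^{1/2}$. Theorems~\ref{th:gauss} and~\ref{th:fixed}(c) then rule out any interval that has this homoskedastic length and is valid, given $X$, for all variances.

\section{Discussions}\label{se:disc}

With unrestricted coefficients, the number of features that can be removed exactly has three limits. It is about $n/2$ for the worst deterministic target. It is $n-N$ with $N\gg\sqrt n$ for a random target whose variances may depend on the whole design. It is $n-N$ with $N\to\infty$ for a random target with row-wise variances.

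The lower bounds concern consistent standard errors and intervals of oracle length. They do not exclude conservative intervals. They also use large coefficients, so a known bound on the regression function can help \citep{KSS20,Jochmans22}.

We do not claim that the rate $N^{-1/4}$ in Theorem~\ref{th:main}(a) is optimal. Weak signals are treated only for Gaussian designs, and we do not address the construction of $\hS$. Clustered errors, and the finite-sample choice of $\eta$, are natural subjects for further work.

\appendix

\section{Proofs of main results}\label{ap:main}

\subsection{Lemmas}

\begin{lemma}\label{le:mom}
Let $B$ be symmetric. If $\xi$ has independent centered coordinates with $\E\xi_i^4\le\kappa$, then $\Var(\xi^\top B\xi)\le2\kappa\|B\|_F^2$ and $\E(a^\top\xi)^4\le3\kappa\|a\|_2^4$. If $g$ is uniform on the unit sphere of $\R^k$, then
\[
\E\,g^\top Bg=\frac{\tr B}{k},\qquad \E(g^\top Bg)^2=\frac{(\tr B)^2+2\|B\|_F^2}{k(k+2)}.
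\]
\end{lemma}

\begin{lemma}\label{le:err}
Let $t=\tau Mx$. Under Condition~\ref{co:noise}, every $A\in\cH$ satisfies $\err(A)\le Cr$, where
\[
r=|\langle A-zz^\top,\Omega\rangle|+\|t\|_2^2\|A\|_F+\|z\|_4^2+|z^\top f|+\|t\|_2\|Af\|_2+|f^\top Af| .
\]
If $U=\emptyset$, then $t=z$ and $f=0$.
\end{lemma}

\begin{lemma}\label{le:op}
Let $Q_i=(\cI-\cR_\eta)(m_im_i^\top)$, and let $G$ be the matrix with entries $G_{il}=(Q_i)_{ll}$. Then:
\begin{enumerate}
\item[(i)] $\tr\cR_\eta^2\le\min(n,N/\eta)$, $\tr A_\eta=1/(1+\eta)$, and $\|A_\eta\|_F\le\|A_0\|_F\le1$.
\item[(ii)] $G$ is symmetric and positive semidefinite, and for all $v\in\R^n$,
\[
\Big\|\sum_iv_iQ_i\Big\|_F^2\le v^\top Gv\le\eta\sum_i\nu_iv_i^2 .
\]
\item[(iii)] For every diagonal $D$, $|\langle A_\eta-zz^\top,D\rangle|\le\sqrt{N\eta}\,\|D\|_\op\|A_0\|_F$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{le:rand}
Under Condition~\ref{co:target}, let $z=Mu/\|Mu\|_2$ and $\cG=\{\|Mu\|_2^2\ge N/(2L)\}$. For $0\le\eta\le1$,
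\[
\Pp(\cG^c)\le\frac CN,\qquad \E\big(\|z\|_4^41_\cG\big)\le\frac CN,\qquad \E\big(\|A_\eta\|_F^21_\cG\big)\le\frac{C\min(n,N/\eta)}{N^2}.
\]
\end{lemma}

\subsection{Proof of Proposition~\ref{pr:form}}

Define $\cT v=\sum_iv_i\nu_i^{-1/2}m_im_i^\top$. Its adjoint is $(\cT^*B)_i=\nu_i^{-1/2}m_i^\top Bm_i$. Hence
\[
\cK=\cT\cT^*,\qquad \cT^*\cT=\Delta^{-1/2}(M\odot M)\Delta^{-1/2}.
\]
This gives positivity and the rank bound. It also gives $\tr\cK=\sum_i\nu_i^2/\nu_i=N$. Further, $\cK(M)=\sum_im_im_i^\top=M$.

For $a$ in the range of $M$, we have $m_i^\top a=a_i$, so $a\odot a=\Delta^{1/2}\cT^*(aa^\top)$. Therefore, for $\eta>0$,
\[
\hV_\eta=\big\langle zz^\top,\ \cT(\cT^*\cT+\eta I)^{-1}\cT^*(\heps\heps^\top)\big\rangle=\langle\cR_\eta(zz^\top),\heps\heps^\top\rangle .
\]
For $\eta=0$, put $\cT_0=\cT\Delta^{1/2}$. Then $M\odot M=\cT_0^*\cT_0$ and $\cT_0(\cT_0^*\cT_0)^+\cT_0^*=\cR_0$, which gives the same identity. \qed

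\subsection{Proof of Theorem~\ref{th:fixed}}

\emph{Part 1: The upper bound.} Let $D$ range over the diagonal matrices with $\|D\|_\op\le1$. For $A\in\cH$,
\[
\sum_i|A_{ii}-z_i^2|+\|A\|_F=\max_D\big\{z^\top Dz+\|A\|_F-\langle A,MDM\rangle\big\}.
\]
The set of such $D$ is compact and convex, so the minimum over $A$ and the maximum over $D$ can be exchanged. The infimum over $A$ of $\|A\|_F-\langle A,MDM\rangle$ is $0$ if $\|MDM\|_F\le1$, and is $-\infty$ otherwise. This proves the formula for $\omega$.

The matrix $D=\diag(z\odot z)/\|z\|_4^2$ has Frobenius norm one. It is therefore feasible in \eqref{eq:omega}, and $\|z\|_4^2\le\omega$. Also $|\langle A_*-zz^\top,\Omega\rangle|\le L\omega$ and $\|A_*\|_F\le\omega$. Lemma~\ref{le:err} now gives (a).

\medskip
\emph{Part 2: Two priors, and the proof of (b).} Let $D$ attain \eqref{eq:omega}. Put $s_*=\min(1/4,1-1/L)$. For $0<s\le s_*$, Gaussian errors with covariance $\Omega_0=I$ or $\Omega_1=I+sD$ satisfy Condition~\ref{co:noise}.

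Let $P$ be the projection onto the span of $(x,W)$, and let $\tM=I-P=M-zz^\top$. Give $X\beta$ the prior $N(0,TP)$ with $T\ge n$. The marginal laws of $y$ are $\Pp_k=N(0,\Omega_k+TP)$ for $k=0,1$. The matrix
\[
F=(I+TP)^{-1/2}D(I+TP)^{-1/2}
\]
satisfies $\|F\|_\op\le1$ and
\[
\|F\|_F^2=\|\tM D\tM\|_F^2+\frac{2\|\tM DP\|_F^2}{1+T}+\frac{\|PDP\|_F^2}{(1+T)^2}\le4 .
\]
Here we used $\|\tM D\tM\|_F\le\|MDM\|_F\le1$ and $\|D\|_F^2\le n$. Since $a-\log(1+a)\le a^2$ for $a\ge-1/2$,
\begin{equation}\label{eq:kl}
\mathrm{KL}(\Pp_1\|\Pp_0)\le s^2\|F\|_F^2/2\le2s^2 .
\end{equation}
By Pinsker's inequality, the total variation distance is at most $s\le1/4$. The two values of $V$ are $1$ and $1+s\omega$. With $s=s_*$, the two-point testing bound gives (b) with $c=s_*/2$.

\medskip
\emph{Part 3: Proof of (c).} We may assume $\omega_0\le1$. Take $s=s_*\omega_0$. Under the $k$th prior, the posterior of $\theta/\tau=z^\top X\beta$ is Gaussian with variance
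\[
v_k=\min_{a\in\R^n}\big\{T\|P(z-a)\|_2^2+a^\top\Omega_ka\big\}.
\]
We have $v_0=T/(1+T)$. As $T\to\infty$, $v_1$ tends to the minimum of $(z+w)^\top\Omega_1(z+w)$ over $w$ in the range of $\tM$. Since $w^\top z=0$, this minimum is at least
\[
1+s\omega+\min_{b\ge0}\{(1-s)b^2-2sb\}=1+s\omega-\frac{s^2}{1-s}\ge1+\frac{2s\omega_0}{3}.
\]
Thus $v_1\ge1+s\omega_0/2$ for all large $T$.

Suppose that (c) fails. Then there is a sequence of designs with $\omega\ge\omega_0$, and of intervals that have both properties with $\kappa\to0$. Along this sequence, choose $T\to\infty$ large enough for the preceding bounds to hold. Let $\ell$ be the length of the interval divided by $\tau$, and put $H(\ell)=2\Phi(\ell/2)-1$. The posterior probability of the interval is at most $H(\ell/\sqrt{v_k})$. Averaging over the priors gives
\begin{equation}\label{eq:bayes}
\E_kH(\ell/\sqrt{v_k})\ge1-\alpha-o(1)\quad(k=0,1),\qquad \E_0\ell\le2q_\alpha+o(1).
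\end{equation}

The function $H$ is increasing and strictly concave on $[0,\infty)$, and $H(2q_\alpha)=1-\alpha$. Hence
\[
H(2q_\alpha)+H'(2q_\alpha)(\ell-2q_\alpha)-H(\ell)
\]
is nonnegative, and it is bounded away from zero outside any neighborhood of $2q_\alpha$. By \eqref{eq:bayes} and $v_0\to1$, its $\Pp_0$-expectation tends to zero. So $\ell\to2q_\alpha$ in $\Pp_0$-probability.

Every event $\mathcal A$ satisfies $\Pp_1(\mathcal A)\log\{1/\Pp_0(\mathcal A)\}\le\mathrm{KL}(\Pp_1\|\Pp_0)+\log2$. By \eqref{eq:kl}, $\ell\to2q_\alpha$ in $\Pp_1$-probability as well. Therefore
\[
\limsup\E_1H(\ell/\sqrt{v_1})\le H\big(2q_\alpha/\sqrt{1+s\omega_0/2}\big)<1-\alpha,
\]
which contradicts \eqref{eq:bayes}. \qed

\subsection{Proof of Proposition~\ref{pr:half}}

By Lemma~\ref{le:op}(iii), $A_0$ has the same diagonal as $zz^\top$. Theorem~\ref{th:fixed}(a) therefore gives $\omega\le\|A_0\|_F$ for every design. As in the proof of Proposition~\ref{pr:form}, $\|A_0\|_F^2=(z\odot z)^\top(M\odot M)^+(z\odot z)$. The $i$th row of $M\odot M$ has diagonal entry $\nu_i^2$ and sum $\nu_i$. By Gershgorin's theorem, the smallest eigenvalue is at least $\min_i\nu_i(2\nu_i-1)\ge(1-h)(1-2h)$. This proves the first claim.

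For the second claim, let $n=2k$ and $x=(1_k,0)$. Let the columns of $W$ span $(0,1_k)$ and all vectors $(v,v)$ with $1_k^\top v=0$. Then $z=z_0:=x/\sqrt k$, and the range of $M$ is the orthogonal sum
\[
\operatorname{span}(z_0)\oplus\{(v,-v):1_k^\top v=0\}.
\]
It follows that $\nu_i=1/2+1/n$ for $i\le k$, and $\nu_i=1/2-1/n$ for $i>k$.

Take $D=\diag(I_k,-I_k)$. Then $Dz_0=z_0$, and $D$ maps the second summand into the span of $W$. Hence $MDM=z_0z_0^\top$ and $\omega=1$. For any other target, the same $D$ gives $\omega\ge(z^\top z_0)^2$. For the target $x+u$ with $u\sim N(0,I)$, this bound tends to $1/2$ in probability. \qed

\subsection{Proof of Theorem~\ref{th:main}}

Here $z=Mu/\|Mu\|_2$. Since $\berr\le2$, the event $\cG^c$ of Lemma~\ref{le:rand} contributes at most $C/N$ to each expectation. On $\cG$, Lemma~\ref{le:err} gives
\begin{equation}\label{eq:three}
\err(A_\eta)\le C\big\{|\langle A_\eta-zz^\top,\Omega\rangle|+\|A_\eta\|_F+\|z\|_4^2\big\}.
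\end{equation}

\emph{Part 1: Arbitrary variances.} By Lemma~\ref{le:op}, the right side of \eqref{eq:three} is at most
\[
C\big\{(1+\sqrt{N\eta})\|A_0\|_F+\|z\|_4^2\big\},
\]
whatever the error law. Lemma~\ref{le:rand} and the inequality $N^{-1/2}\le\sqrt n/N$ prove (b).

\medskip
\emph{Part 2: Row-wise variances.} By Lemma~\ref{le:rand}, the last two terms in \eqref{eq:three} have expectation at most $C(N\eta)^{-1/2}$ on $\cG$. Since $M\Omega M=\sum_i\sigma_i^2m_im_i^\top$ and $\cR_\eta$ is self-adjoint,
\[
\langle zz^\top-A_\eta,\Omega\rangle=\frac{b}{\|Mu\|_2^2},\qquad b=\sum_i\sigma_i^2\,u^\top Q_iu .
\]
It remains to show that $\E|b|\le C\sqrt\eta\,N$. The pairs $(u_i,\sigma_i^2)$ are independent across $i$. Lemma~\ref{le:op}(ii) gives
\begin{equation}\label{eq:Q}
\|Q_i\|_F^2\le\eta\nu_i,\qquad \sum_i\|Q_i\|_F^2\le\eta N .
\end{equation}
Write $b=b_1+2b_2+b_3$, where
\[
b_1=\sum_{i,k}\sigma_i^2G_{ik}u_k^2,\qquad
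b_2=\sum_i\sigma_i^2u_i\sum_{k\ne i}(Q_i)_{ik}u_k,\qquad
b_3=\sum_{i,k,l\text{ distinct}}\sigma_i^2(Q_i)_{kl}u_ku_l .
\]

For $b_1$, apply the Cauchy--Schwarz inequality to the form $G$, and then Lemma~\ref{le:op}(ii):
\[
|b_1|\le\eta\Big(\sum_i\nu_i\sigma_i^4\Big)^{1/2}\Big(\sum_i\nu_iu_i^4\Big)^{1/2}.
\]
Hence $\E|b_1|\le C\eta N$.

For $b_2$, note that the $i$th column of $Q_i=Q_iM$ is $Q_im_i$. By \eqref{eq:Q}, its norm is at most $\|Q_i\|_F\sqrt{\nu_i}\le\sqrt\eta\,\nu_i$. The $i$th summand of $b_2$ therefore has absolute mean at most $C\sqrt\eta\,\nu_i$. Hence $\E|b_2|\le C\sqrt\eta\,N$.

For $b_3$, write $\sigma_i^2=s_i+\xi_i$ with $s_i=\E\sigma_i^2$, and split $b_3=b_3^s+b_3^\xi$ accordingly. Each term $\xi_iu_ku_l$ of $b_3^\xi$ is a product of three independent centered variables. Two such terms are uncorrelated unless they have the same index set, and each index set occurs six times. Thus
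\[
\E(b_3^\xi)^2\le C\sum_i\|Q_i\|_F^2\le C\eta N .
\]
Finally, let $B=\sum_is_iQ_i$. Lemma~\ref{le:op}(ii) gives $\|B\|_F^2\le L^2\eta N$, and
\[
b_3^s=\sum_{k\ne l}\big\{B_{kl}-s_k(Q_k)_{kl}-s_l(Q_l)_{kl}\big\}u_ku_l .
\]
This quadratic form has deterministic coefficients and mean zero. By Lemma~\ref{le:mom} and \eqref{eq:Q}, $\E(b_3^s)^2\le C\eta N$.

Altogether, $\E|b|\le C(\eta N+\sqrt\eta\,N+\sqrt{\eta N})\le C\sqrt\eta\,N$. This proves (a). \qed

\subsection{Proof of Theorem~\ref{th:gauss}}

After rescaling $x$, Condition~\ref{co:target} holds with standard Gaussian $u$. We have $\omega\le\|A_0\|_F\le1$. This gives the upper bound when $N\le\sqrt n$. When $N>\sqrt n$, it follows from Lemma~\ref{le:rand} and Markov's inequality.

For the lower bound, note that the law of $(x,W)$ is invariant under left multiplication by orthogonal matrices. So $z$ is uniform on the unit sphere of $\R^n$. Given $z$, the range of $\tM=M-zz^\top$ is a uniformly distributed subspace of $z^\perp$ of dimension $N-1$. Define a diagonal matrix $D$ by
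\[
D_{ii}=1\{nz_i^2>1\}-n^{-1}\sum_l1\{nz_l^2>1\}.
\]
Then $\|D\|_\op\le1$ and $\tr D=0$. Represent $z$ as a normalized Gaussian vector. The law of large numbers gives, in probability,
\begin{equation}\label{eq:lln}
z^\top Dz=\sum_i(z_i^2-1/n)_+\to\E(\chi_1^2-1)_+>0 .
\end{equation}

Let $o_1,\dots,o_{N-1}$ be a uniformly chosen orthonormal basis of the range of $\tM$. The compression of $D$ to $z^\perp$ has trace $-z^\top Dz\in[-1,1]$ and squared Frobenius norm at most $n$. By Lemma~\ref{le:mom}, $\E\{(o_1^\top Do_1)^2\mid z\}\le C/n$. Given $z$ and $o_1$, the vector $o_2$ is uniform on the unit sphere of a space of dimension $n-2$. So $\E\{(o_1^\top Do_2)^2\mid z\}\le1/(n-2)$. It follows that
\[
\E\|\tM D\tM\|_F^2=\sum_{k,l}\E(o_k^\top Do_l)^2\le CN^2/n .
\]
Moreover, $MDM-\tM D\tM=zz^\top DM+\tM Dzz^\top$ has Frobenius norm at most $2$. By Markov's inequality, with probability at least $1-\delta/4$, the matrix $D/\{2+CN/\sqrt{n\delta}\}$ is feasible in \eqref{eq:omega}. Together with \eqref{eq:lln}, this proves the lower bound. \qed

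\subsection{Proof of Theorem~\ref{th:hot}}

Note that $N\ge\log n\to\infty$. Given $W$, the matrix $(\psi_k)_{k\in U\cup\{j\}}$ equals $M\Gamma$. Here $\Gamma$ is the matrix of population residuals after regression on $W$. It is independent of $W$, and its rows are independent centered Gaussian vectors with a common covariance bounded by $LI$. By Gaussian concentration and Condition~\ref{co:weak},
\begin{equation}\label{eq:norms}
\max_k\|\psi_k\|_2=O_\Pp(\sqrt N),\qquad \|f\|_2^2=O_\Pp(N\|\beta_U\|_2^2)=o_\Pp(N).
\end{equation}

\emph{Part 1: The noise factor and the bias.} By lasso duality, $\tz$ is the Euclidean projection of $\psi_j$ onto
\[
\mathcal C=\{v:|\psi_k^\top v|\le\mu\|\psi_k\|_2\text{ for all }k\in U\}.
\]
This set contains a neighborhood of the origin, so $\tz\ne0$ almost surely.

Let $u=x-\E(x\mid X_{-j})$ and $w=Mu$. The vector $u$ is $N(0,I/\phi_{jj})$ and independent of $X_{-j}$. A union bound shows that $w\in\mathcal C$ with probability at least $1-2p^{-1/2}$. Also $\|w\|_2^2=\{1+o_\Pp(1)\}N/\phi_{jj}$. Given $X_{-j}$, the variable $u^\top M(x-u)$ is centered Gaussian with variance $\|M(x-u)\|_2^2/\phi_{jj}=O_\Pp(N)$. Therefore
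\[
\psi_j^\top w=\|w\|_2^2+u^\top M(x-u)=(1-\delta_n)\|w\|_2^2,\qquad\delta_n=o_\Pp(1).
\]

When $w\in\mathcal C$, the projection property gives $(\psi_j-\tz)^\top(w-\tz)\le0$. Put $a=\|\tz\|_2$ and $b=\|w\|_2$. With probability tending to one,
\[
\psi_j^\top\tz\ge(1-\delta_n)b^2-ab+a^2\ge\max\big\{(3/4-\delta_n)b^2,\ (2\sqrt{1-\delta_n}-1)ab\big\}.
\]
The second bound gives $\tau=a/\psi_j^\top\tz\le\{1+o_\Pp(1)\}/b$, which is the claim about $\tau$. The first bound, together with $\psi_j^\top\tz\le a\|\psi_j\|_2$, gives $1/a=O_\Pp(N^{-1/2})$. Using \eqref{eq:norms} and $\tz\in\mathcal C$, we obtain
\begin{equation}\label{eq:tf}
\|t\|_2=\tau\|\psi_j\|_2=O_\Pp(1),\qquad |z^\top f|\le\frac{\mu\max_k\|\psi_k\|_2}{a}\|\beta_U\|_1=o_\Pp(1).
\end{equation}

\emph{Part 2: Rotational symmetry.} Given $W$, the law of $M\Gamma$ is invariant under orthogonal transformations of the range of $M$. Both $z$ and $f$ are equivariant under these transformations. This has two consequences.

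First, $z$ is uniform on the unit sphere of the range of $M$, given $W$. It thus has the law considered in Lemma~\ref{le:rand} for standard Gaussian noise. Hence
\begin{equation}\label{eq:zA}
\|z\|_4^2=O_\Pp(N^{-1/2}),\qquad\|A_0\|_F=O_\Pp(\sqrt n/N).
\end{equation}

Second, $f=(z^\top f)z+\rho g$ with $0\le\rho\le\|f\|_2$. Given $(W,z,z^\top f,\rho)$, the vector $g$ is uniform among the unit vectors in the range of $M$ that are orthogonal to $z$.

Let $A$ be $A_\eta$ or $M/N$. It is a function of $(W,z)$, with $|\tr A|\le1$ and $\|A\|_F\le1$. Its compression to $z^\perp$ has trace at most $2$ in absolute value. Lemma~\ref{le:mom} gives $\|Ag\|_2=O_\Pp(N^{-1/2})$ and $g^\top Ag=O_\Pp(N^{-1})$. By \eqref{eq:norms} and \eqref{eq:tf},
\begin{align*}
\|Af\|_2&\le|z^\top f|+\rho\|Ag\|_2=o_\Pp(1),\\
|f^\top Af|&\le(z^\top f)^2+2\rho|z^\top f|\,\|Ag\|_2+\rho^2|g^\top Ag|=o_\Pp(1).
\end{align*}
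Lemma~\ref{le:err} now yields
\begin{equation}\label{eq:red}
\err(A)\le C|\langle A-zz^\top,\Omega\rangle|+O_\Pp(1)\|A\|_F+o_\Pp(1),
\end{equation}
where the $O_\Pp$ and $o_\Pp$ terms do not depend on the error law.

\medskip
\emph{Part 3: Proof of (a).} For $A=A_\eta$, use Lemma~\ref{le:op} and \eqref{eq:zA}. The first two terms in \eqref{eq:red} are $O_\Pp(\sqrt n/N+\sqrt{\eta n/N})=o_\Pp(1)$, uniformly in $\Omega$.

\medskip
\emph{Part 4: Proof of (b).} By passing to subsequences and using (a), we may assume that $N\le n^{2/3}$ and $A=M/N$. Then $\|A\|_F=N^{-1/2}$. Write $\Omega=\overline\Omega+\Xi$ with $\overline\Omega=\E(\Omega\mid W)$. Since $z$ is uniform given $W$, Lemma~\ref{le:mom} gives $\langle M/N-zz^\top,\overline\Omega\rangle=O_\Pp(N^{-1/2})$. For the other part,
\[
|\langle M/N-zz^\top,\Xi\rangle|\le2\|M\Xi M\|_\op,\qquad M\Xi M=\sum_i\Xi_{ii}m_im_i^\top .
\]

Given $W$, these summands are independent and centered. Their squares are bounded by the matrices $L^2\nu_im_im_i^\top$, whose sum has norm at most $L^2\nu$, where $\nu=\max_i\nu_i$. Under these hypotheses, the matrix Hoeffding inequality \citep[Theorem 1.3]{Tropp12} states that
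\[
\Pp(\|M\Xi M\|_\op\ge s\mid W)\le2n\exp\{-s^2/(8L^2\nu)\}.
\]
Each $\nu_i$ has the law of $\sum_{k\le N}\gamma_k^2/\sum_{k\le n}\gamma_k^2$ for independent standard Gaussian $\gamma_k$. Chi-squared tail bounds and a union bound give $\nu=O_\Pp\{(N+\log n)/n\}=O_\Pp(n^{-1/3})$. Hence $\|M\Xi M\|_\op=o_\Pp(1)$, and \eqref{eq:red} completes the proof. \qed

\section{Additional technical details}\label{ap:lemmas}

\subsection{Proof of Lemma~\ref{le:mom}}

By independence,
\[
\Var(\xi^\top B\xi)=\sum_iB_{ii}^2\Var(\xi_i^2)+2\sum_{i\ne l}B_{il}^2\,\E\xi_i^2\,\E\xi_l^2\le2\kappa\|B\|_F^2 .
\]
The fourth-moment bound follows by expanding $(a^\top\xi)^4$. For the last two identities, write a standard Gaussian vector as $\chi g$, with $\chi$ independent of $g$. Then use $\E\chi^2=k$ and $\E\chi^4=k(k+2)$. \qed

\subsection{Proof of Lemma~\ref{le:err}}

We work conditionally on $X$. Since $\err\le2$, we may assume $r\le1$. Put $\zeta=z^\top(\eps+f)$, so that $\E\zeta^2\le L+1$. By \eqref{eq:dec}, $\heps=M\eps+f-\zeta t$. Therefore
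\[
\heps^\top A\heps=\eps^\top A\eps+2f^\top A\eps+f^\top Af-2\zeta\,t^\top A(\eps+f)+\zeta^2\,t^\top At .
\]
The first term has mean $\langle A,\Omega\rangle$. By Lemma~\ref{le:mom}, its standard deviation is at most $C\|A\|_F$. Next,
\[
\E(f^\top A\eps)^2\le L\|Af\|_2^2,\qquad \E\{t^\top A(\eps+f)\}^2\le\|t\|_2^2\big(L\|A\|_F^2+\|Af\|_2^2\big).
\]
Since $\|t\|_2\ge z^\top t=1$, the Cauchy--Schwarz inequality gives $\E|\heps^\top A\heps-V|\le Cr$.

By Markov's inequality, $|\heps^\top A\heps-V|\le\sqrt r$ outside an event of probability $C\sqrt r$. As $V\ge1/L$, we then have $|\max(\heps^\top A\heps,0)^{1/2}-\sqrt V|\le\sqrt{Lr}$. The interval covers $\theta$ exactly when $|z^\top\eps+z^\top f|\le q_\alpha\max(\heps^\top A\heps,0)^{1/2}$, and $|z^\top f|\le r$. By the Berry--Esseen theorem, the distribution function of $z^\top\eps/\sqrt V$ differs from $\Phi$ by at most $C\sum_i|z_i|^3\le C\|z\|_4^2\le Cr$. The coverage error is therefore at most $C\sqrt r$. \qed

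\subsection{Proof of Lemma~\ref{le:op}}

Let $\lambda_k$ be the positive eigenvalues of $\cK$. There are at most $n$ of them, and they sum to $N$. The corresponding eigenvalues of $\cR_\eta$ are $\lambda_k/(\lambda_k+\eta)$. Their squares are at most $\min(1,\lambda_k/\eta)$, which bounds $\tr\cR_\eta^2$. Since $\cK(M)=M$, we have $\tr A_\eta=\langle\cR_\eta(M),zz^\top\rangle=1/(1+\eta)$. Both $\cR_\eta$ and $\cR_0$ are contractions, and $A_\eta=\cR_\eta(A_0)$. This proves (i).

For (ii), $G_{il}=m_l^\top Q_im_l=\langle(\cI-\cR_\eta)(m_im_i^\top),m_lm_l^\top\rangle$. Let $B=\sum_iv_im_im_i^\top=\cT\Delta^{1/2}v$. Since $0\preceq\cI-\cR_\eta\preceq\cI$,
\[
\|(\cI-\cR_\eta)B\|_F^2\le\langle B,(\cI-\cR_\eta)B\rangle=v^\top Gv .
\]
The nonzero eigenvalues of $\cT^*(\cI-\cR_\eta)\cT$ have the form $\lambda_k\eta/(\lambda_k+\eta)\le\eta$. Hence $v^\top Gv\le\eta\,v^\top\Delta v$.

For (iii), each $Q_i$ lies in the range of $\cK$. Therefore
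\[
\langle zz^\top-A_\eta,D\rangle=\Big\langle zz^\top,\sum_iD_{ii}Q_i\Big\rangle=\Big\langle A_0,\sum_iD_{ii}Q_i\Big\rangle .
\]
Now apply (ii) and $\sum_i\nu_i=N$. \qed

\subsection{Proof of Lemma~\ref{le:rand}}

We have $\E\|Mu\|_2^2\ge N/L$, and $\Var(u^\top Mu)\le CN$ by Lemma~\ref{le:mom}. Chebyshev's inequality bounds $\Pp(\cG^c)$. The same lemma gives $\E\|Mu\|_4^4\le C\sum_i\nu_i^2\le CN$, which proves the second bound.

For the third bound, let $(B_k)$ be an orthonormal eigenbasis of $\cR_\eta$ in $\cH$, with eigenvalues $r_k\in[0,1]$. This basis depends only on $W$. With $\Upsilon=\E uu^\top$, Parseval's identity and Lemma~\ref{le:mom} give
\begin{align*}
\E\|\cR_\eta(Muu^\top M)\|_F^2&=\sum_kr_k^2\big\{\langle B_k,M\Upsilon M\rangle^2+\Var(u^\top B_ku)\big\}\\
&\le\|M\Upsilon M\|_F^2+C\tr\cR_\eta^2\le C\min(n,N/\eta).
\end{align*}
The last step uses $\|M\Upsilon M\|_F^2\le CN$ and Lemma~\ref{le:op}(i). On $\cG$ we have $\|Mu\|_2^4\ge N^2/(4L^2)$, and the claim follows. \qed

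\end{document}
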